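# Neural Network Control for Global Exact Finite-Time Attitude Tracking of a 3-DOF Helicopter Under Smooth Bounded State-Dependent Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies elevation and pitch tracking for a 3-DOF helicopter whose disturbances are unknown bounded $C^s$ functions of the state, $s\ge4$. The state is measured exactly and the input is unconstrained. The reference is smooth, it and its rate are bounded, and its acceleration is fed forward. A growing radial basis function neural network (RBFNN) is trained by at most one preconditioned gradient step per period. With a relay of arbitrarily small fixed amplitude, training stops and the tracking errors are identically zero after a finite time. This holds from every initial state, with no known disturbance bound. If the reference acceleration is uniformly continuous, the same is achieved by an input with only finitely many jumps. With no feedback between updates, the errors still tend to zero for every period length, and exceed $\varepsilon$ in only $O(\varepsilon^{-4/s})$ periods. In the worst case over disturbances and references, this order is optimal among deterministic controllers that have the same update period and keep the state uniformly bounded.

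**Index Terms**—Neural network, finite-time control, gradient descent, 3-DOF helicopter.

## I. Introduction

The 3-DOF helicopter is a standard test bed for attitude control under model uncertainty. Many controllers for it learn the uncertainty with an RBFNN, and the accuracy they guarantee is limited by the approximation error of the network.

In [2], the weights, centers and widths of an RBFNN were trained by gradient descent within a backstepping design. Wang [1] combined finite-time gradient descent with finite-time backstepping. Theorem 1 of [1] states semi-global boundedness and finite-time convergence to a residual set. Its proof asserts, in equation (16), that the trained network becomes accurate in finite time, although universal approximation only shows that an accurate network exists. Later neural designs obtained global finite-time and fixed-time convergence [3] and predefined time and accuracy [4], still to a residual set.

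Sliding modes give zero error in finite time, using a gain that dominates the disturbance or its derivative. This gain is computed from a known bound [5] or increased adaptively [6]. A Gaussian process model was added to such a law in [7]. Nonparametric learning is another route, and it is the closest to this paper. Boffi, Tu and Slotine [8] proved asymptotic tracking with continuous adaptation in a reproducing kernel Hilbert space. Umlauft and Hirche [9] proved it with event-triggered Gaussian process updates and noiseless acceleration data. Both use continuous state feedback. In discrete time, the limits of feedback under nonparametric uncertainty were studied in [10], and performance was measured by a count of mistakes in [11].

These results leave two questions. Can learning deliver zero error in finite time without a dominating gain? How often must a learning controller be inaccurate? For the plant and the assumptions of [1], with the reference acceleration fed forward, the contributions are as follows.

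1. Semi-global convergence to a residual set is improved to **global, exact, finite-time tracking**. Any fixed relay amplitude $\kappa\in(0,1]$ suffices, however large the disturbance, and training ends with $O(\kappa^{-4/s})$ neurons. If the update period may be shortened, the total time with nonzero error can be prescribed.
2. If the reference acceleration is uniformly continuous, a super-twisting term with arbitrarily small fixed gains can replace the relay.
3. Without either term, the error exceeds $\varepsilon$ in $O(\varepsilon^{-4/s})$ periods, simultaneously for all $\varepsilon\in(0,1]$. A **matching lower bound** holds for deterministic, periodically updated controllers that keep the state uniformly bounded. If the references have a common acceleration bound, the lower bound proved here has exponent $4/(s+1)$.

For the smooth disturbances of [1], $s$ may be chosen as large as desired.

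The controller differs from that of [1], and several of its ingredients are known: growing networks [12], kernel recursive least squares [13], finitely convergent dead-zone algorithms [14], polynomial transients that start on the sliding set [15], and adaptation of the sampling period [16]. Log-determinant counting is standard in kernel bandits [17]. Selection of the largest residual comes from greedy kernel interpolation, where the corresponding approximation rate is known up to logarithms [18]. The device used here to treat all accuracy levels at once is to weight each sample by a power of its own prediction error.

Section II gives the model and two lemmas. Section III contains the design and the main theorem. Section IV proves the lower bound, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\operatorname{sig}(a)^p=|a|^p\operatorname{sign}a$. The set-valued sign is $\operatorname{Sign}$, with $\operatorname{Sign}0=[-1,1]$. The map $\operatorname{sat}_S$ clips to $[-S,S]$. Solutions are understood in the sense of Filippov. The constant $C$ may change from line to line.

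## II. System Description and Preliminaries

### A. System description

The elevation and pitch dynamics are

$$
\begin{aligned}
\dot x_1&=x_2,&\dot x_2&=\tfrac{L_a}{J_\alpha}\bar u_1-c_g\cos x_1+d_1(x)+\omega_1(t),\\
\dot x_3&=x_4,&\dot x_4&=\tfrac{L_h}{J_\beta}\bar u_2+d_2(x)+\omega_2(t),
\end{aligned}\tag{1}
$$

where $c_g=gmL_a/J_\alpha$. The model of [1] is the case $\omega=0$. The signal $\omega$ is added to study robustness.

Put $y=(x_1,x_3)$, reorder the state as $x=(y,\dot y)$, and let $u=(L_a\bar u_1/J_\alpha,\ L_h\bar u_2/J_\beta)$. Then

$$
\ddot y=u+f(x)+\omega(t),\qquad f=(d_1-c_g\cos y_1,\ d_2).\tag{2}
$$

As in [1], the state is measured and the input coefficients are known.

**Assumption 1.** The functions $d_i$ are bounded and of class $C^s$ for a given integer $s\ge4$. The signal $\omega$ is continuous and bounded.

**Assumption 2.** The reference $r(t)\in\mathbb R^2$ is known and smooth, and $x_r=(r,\dot r)$ satisfies $\|x_r(t)\|\le R$.

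Fix $D\ge1$ with $|f_i(x)|+|\omega_i(t)|\le D$ for all $x,t,i$. The controller uses neither $D$ nor $R$. Let $e=y-r$, $X=(e,\dot e)$ and $\gamma=4/s$. For an update period $\tau>0$, put $t_k=k\tau$ and $I_k=[t_k,t_{k+1}]$. The number of periods with error above $\varepsilon$ is

$$
N(\varepsilon)=\#\{k\ge0:\ \max_{I_k}\|X\|>\varepsilon\}.
$$

### B. Preliminaries

The neuron with center $\mu\in\mathbb R^4$ is the Matérn function

$$
q_\mu(x)=\frac1{\Gamma(s-2)}\int_0^\infty\delta^{s-3}\exp\Big(-\delta-\frac{\|x-\mu\|^2}{4\delta}\Big)\,d\delta .\tag{3}
$$

It averages Gaussians of all widths, so no width has to be trained. Its Fourier transform at $\mu=0$ is proportional to $(1+\|\cdot\|^2)^{-s}$. Hence (3) is the reproducing kernel of the Sobolev space $H=H^s(\mathbb R^4)$ with an equivalent norm: $h(\mu)=\langle h,q_\mu\rangle$.

From (3), $\|q_a\|_H=1$ and $\|q_a-q_b\|_H^2\le\|a-b\|^2/(2(s-3))$. Thus

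$$
|h(a)|\le\|h\|_H,\qquad |h(a)-h(b)|\le\|h\|_H\|a-b\|.\tag{4}
$$

By the Sobolev embedding theorem, $H$ embeds continuously in $C^{1,1/2}(\mathbb R^4)$.

**Lemma 1.** Let $\Omega\subset\mathbb R^4$ be bounded. There is $C=C(\Omega,s)$ such that, for all $\mu_1,\dots,\mu_n\in\Omega$ and $\lambda>0$, the matrix $G=(q_{\mu_j}(\mu_l))_{j,l}$ satisfies

$$
\log\det(I+G/\lambda)\le C(n/\lambda)^{2/s}.
$$

*Proof:* Divide a cube containing $\Omega$ into $l^4$ equal cubes. Let $W\subset H$ consist of the functions that are $L^2$-orthogonal, on each small cube, to all polynomials of degree less than $s$. Its codimension is at most $cl^4$, where $c=\binom{s+3}{4}$.

The Poincaré and Sobolev inequalities, scaled to a small cube, give $|h(\mu)|\le Cl^{2-s}\|h\|_H$ for $h\in W$ and $\mu\in\Omega$. So the projection of $q_\mu$ on $W$ has norm at most $Cl^{2-s}$. Splitting each $q_{\mu_j}$ along $W^\perp\oplus W$ gives $G=G'+G''$, with both terms positive semidefinite, $\operatorname{rank}G'\le cl^4$ and $\operatorname{tr}G''\le Cnl^{4-2s}$.

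Let $\Lambda_j$ denote eigenvalues in decreasing order, extended by zeros. Weyl's inequality gives

$$
\Lambda_{2cl^4}(G)\le\Lambda_{cl^4}(G'')\le Cnl^{-2s}\qquad(l\ge1).
$$

Together with $\Lambda_1(G)\le n$, this yields $\Lambda_j(G)\le Cnj^{-s/2}$ for all $j$. Therefore

$$
\log\det(I+G/\lambda)\le\int_0^\infty\log\big(1+Cn\lambda^{-1}t^{-s/2}\big)\,dt=C'(n/\lambda)^{2/s}.\qquad\blacksquare
$$

**Lemma 2** ([19], [20]). For each $\kappa>0$ there is $C_\kappa$ such that every solution of

$$
\dot\zeta_1=-1.5\sqrt\kappa\operatorname{sig}(\zeta_1)^{1/2}+\zeta_2,\qquad
\dot\zeta_2\in-1.1\kappa\operatorname{Sign}\zeta_1+[-\kappa,\kappa]
$$

is zero for $t\ge C_\kappa(|\zeta_1(0)|^{1/2}+|\zeta_2(0)|)$.

Finite-time stability for these gains is proved in [19]. The form of the time bound follows from homogeneity [20].

## III. Main Results

### A. Control Design

The design parameters are $s$, the period $\tau>0$, a gain $\kappa\in(0,1]$ and a dead zone $\nu\ge0$.

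*Error compensation.* On $I_k$, with $\vartheta=(t-t_k)/\tau$, define

$$
\xi=(1-\vartheta)^2\big[(1+2\vartheta)e(t_k)+\vartheta\tau\dot e(t_k)\big].\tag{5}
$$

Then $(\xi,\dot\xi)$ runs from $X(t_k)$ to zero. The compensated error and the planned state are

$$
z=e-\xi,\qquad Z=(z,\dot z),\qquad p=x_r+(\xi,\dot\xi)=x-Z.
$$

On $I_k$, the signal $Z$ starts at $0$ and ends at $X(t_{k+1})$. Values at the endpoints of a period are always taken from inside that period.

*Control law.* Each channel $i$ has its own network $F_k$ and saturation level $S_k$. The channel index is omitted from these and from the training variables. On $I_k$, apply

$$
u_i=\ddot r_i+\ddot\xi_i-\operatorname{sat}_{S_k}F_k(p)+v_i .\tag{6}
$$

This gives

$$
\ddot z_i=\Delta_i+v_i,\qquad \Delta_i=f_i(x)+\omega_i-\operatorname{sat}_{S_k}F_k(p).\tag{7}
$$

One of three modes is chosen for $v_i$ and kept throughout.

- **Mode 0** (no feedback between updates): $v_i=0$.
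- **Mode 1** (relay): $v_i\in-\kappa\operatorname{Sign}\dot z_i$.
- **Mode 2** (super-twisting): $v_i=-1.5\sqrt\kappa\operatorname{sig}(\dot z_i)^{1/2}+w_i$, with $\dot w_i\in-1.1\kappa\operatorname{Sign}\dot z_i$ and $w_i(0)=0$.

In Mode 2, $w_i$ is reset at $t_{k+1}$. If $\dot z_i$ vanished on the second half of $I_k$, the new value is chosen so that $w_i-\operatorname{sat}_SF(p)$ has no jump. Otherwise the new value is zero.

*Training.* Channel $i$ is *quiet* in period $k$ if $z_i\equiv0$ on $I_k$, and *active* otherwise. A period is active if some channel is active in it.

Start with $F_0=0$, $S_0=1$ and $P_0(a,b)=q_b(a)$. These quantities can change only at the end of a period $k\ge1$ in which the channel is active. In that case, split $I_k$ into finitely many intervals $J=[t',t'']$ with

$$
\operatorname{diam}x(J)\le\eta_k:=k^{-1-s/4}.
$$

For each $J$, compute from the recorded state and input

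$$
\mu_J=x(t'),\qquad
Y_J=\frac{\dot y_i(t'')-\dot y_i(t')-\int_Ju_i\,dt}{t''-t'},\qquad
E_J=Y_J-F_k(\mu_J).
$$

If $\max_J|Y_J|>S_k-1$, set $S_{k+1}=2S_k$. Let $(\mu_k,E_k)$ be a pair $(\mu_J,E_J)$ with largest $|E_J|$. If

$$
|E_k|>4\nu+k^{-s/4},\tag{8}
$$

put $\lambda_k=|E_k|^{2-\gamma}$ and $\sigma_k^2=P_k(\mu_k,\mu_k)$, and perform the *update*

$$
\begin{aligned}
F_{k+1}&=F_k+\frac{E_k}{\lambda_k+\sigma_k^2}P_k(\cdot,\mu_k),\\
P_{k+1}(a,b)&=P_k(a,b)-\frac{P_k(a,\mu_k)P_k(\mu_k,b)}{\lambda_k+\sigma_k^2}.
\end{aligned}\tag{9}
$$

An update adds one neuron, centered at $\mu_k$, and retunes the existing weights. It can also be written as

$$
F_{k+1}=F_k+\operatorname{sig}(E_k)^{\gamma-1}P_{k+1}(\cdot,\mu_k).
$$

This is a preconditioned gradient step for the cost $|E|^\gamma/\gamma$. For $s=4$, the factor $\operatorname{sig}(E_k)^{\gamma-1}$ is the sign of the error, as in the exponent-zero case of the rule in [1].

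### B. Stability Analysis

Put $M=10D+2\tau$, and let $\Omega$ be the closed ball of radius $R+4M\tau(\tau+2)$ about the origin. Choose $f_i^*\in H$ equal to $f_i$ on $\Omega$, for example by a smooth cutoff, and let $B\ge\max_i\|f_i^*\|_H$.

In this subsection, constants depend only on $s,\tau,R,D,B$ and, in Mode 2, on $\kappa$. They do not depend on the initial state.

**Theorem 1.** Consider (1) under Assumptions 1 and 2, with the controller of Section III-A. For every initial state and every $\tau>0$, $\kappa\in(0,1]$, $\nu\ge0$, each closed-loop solution extends to $[0,\infty)$ and has the following properties.

**(a)** In every mode, $x$ and $u-\ddot r$ are bounded, and

$$
|e_i(t)|\le2M\tau^2,\qquad|\dot e_i(t)|\le3M\tau\qquad(t\ge\tau).
$$

**(b)** In every mode, if $|\omega_i(t)|\le\nu$ for all $t$ and $i$, then $\sup_k\|F_k\|_H\le C$ and

$$
N(C\nu+\varepsilon)\le C\varepsilon^{-4/s}\qquad\text{for all }\varepsilon\in(0,1].
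$$

In particular, $X(t)\to0$ if $\omega=0$ and $\nu=0$.

**(c)** In Mode 1 with $\omega=0$ and $\nu=0$, at most $C\kappa^{-4/s}$ periods are active. Training stops with at most that many neurons per channel, and $e\equiv0$ after a finite time.

**(d)** In Mode 2 with $\omega=0$, $\nu=0$ and $\ddot r$ uniformly continuous, training stops and $e\equiv0$ after a finite time. The input is bounded, and it is continuous except at finitely many instants.

*Proof:* **Step 1: boundedness.** Each $Y_J$ is the mean of $f_i(x)+\omega_i$ over $J$, so $|Y_J|\le D$. A level is therefore doubled only when it is below $D+1$. Hence $S_k\le4D$, each channel has at most $\log_2(4D)$ doublings, and $|\Delta_i|\le5D$.

In Mode 2, if $\dot z_i$ vanishes on the second half of a period, then $w_i+\Delta_i=0$ there by (7). The reset preserves this equality, because $f_i(x)+\omega_i$ is continuous. So at the start of every period,

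$$
w_i(t_k)\in\{0,-\Delta_i(t_k)\},\tag{10}
$$

and $|w_i|\le5D+1.1\kappa\tau$ throughout the period.

In every mode, (7) now gives $\frac d{dt}|\dot z_i|\le M$ almost everywhere. Thus $|\dot z_i|\le M\tau$ and $|z_i|\le M\tau^2/2$. Within a period, the right-hand side of the closed loop is upper semicontinuous with nonempty compact convex values. Solutions therefore exist locally, and the bounds exclude finite escape.

For $k\ge1$, it follows that $|e_i(t_k)|\le M\tau^2/2$ and $|\dot e_i(t_k)|\le M\tau$. From (5),

$$
\begin{aligned}
|\xi_i|&\le|e_i(t_k)|+\tau|\dot e_i(t_k)|,\\
|\dot\xi_i|&\le\tfrac{3}{2\tau}|e_i(t_k)|+|\dot e_i(t_k)|,\\
|\ddot\xi_i|&\le\tfrac6{\tau^2}|e_i(t_k)|+\tfrac4\tau|\dot e_i(t_k)|.
\end{aligned}\tag{11}
$$

With $e=\xi+z$ and (6), these estimates prove (a). They also show that $x(t)\in\Omega$ for $t\ge\tau$.

**Step 2: convergence of the training.** Assume from now on that $|\omega_i|\le\nu$. Fix a channel. This step proves

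$$
\sup_k\|f_i^*-F_k\|_H\le B_1,\qquad
\#\{\text{updates with }|E_k|>\varepsilon\}\le C\varepsilon^{-\gamma}\quad(\varepsilon>0),\tag{12}
$$

for a constant $B_1$. By (4), for $k\ge1$ and $t\in J$,

$$
|Y_J-f_i(x(t))|\le\nu+B\eta_k.\tag{13}
$$

Put $h_k=f_i^*-F_k$. Then $E_k=h_k(\mu_k)+n_k$ with $|n_k|\le\nu+B\eta_k$.

Define operators on $H$ by $A_1=I$ and, at an update,

$$
A_{k+1}=A_k+\lambda_k^{-1}q_{\mu_k}\otimes q_{\mu_k}.
$$

Otherwise let $A_{k+1}=A_k$. The Sherman–Morrison formula gives $P_k(\cdot,b)=A_k^{-1}q_b$. Consider the Lyapunov function

$$
V_k=\langle h_k,A_kh_k\rangle\ge\|h_k\|_H^2,\qquad V_1\le B^2.
$$

At an update, write $c=E_k/(\lambda_k+\sigma_k^2)$. Then $h_{k+1}=h_k-cA_k^{-1}q_{\mu_k}$ and $h_{k+1}(\mu_k)=c\lambda_k-n_k$. Hence

$$
\begin{aligned}
V_{k+1}-V_k&=-2c(E_k-n_k)+c^2\sigma_k^2+\frac{(c\lambda_k-n_k)^2}{\lambda_k}\\
&=-\frac{E_k^2}{\lambda_k+\sigma_k^2}+\frac{n_k^2}{\lambda_k}.
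\end{aligned}\tag{14}
$$

Call an update *novel* if $\sigma_k^2>\lambda_k$, and *familiar* otherwise. The novel updates are counted first.

Take any $n$ novel updates with $\varepsilon<|E_k|\le2\varepsilon$, and put $\bar\lambda=(2\varepsilon)^{2-\gamma}$. For these updates, $\bar\lambda/4\le\lambda_k\le\bar\lambda$. Let

$$
\tilde A_k=I+\bar\lambda^{-1}\sum_j q_{\mu_j}\otimes q_{\mu_j},
$$

where the sum runs over the chosen indices $j<k$. Then $\tilde A_k\preceq A_k$. So for each chosen $k$,

$$
\langle q_{\mu_k},\tilde A_k^{-1}q_{\mu_k}\rangle\ge\sigma_k^2>\bar\lambda/4.
$$

Let $G$ be the Gram matrix of the chosen neurons. The matrix determinant lemma and Lemma 1 give

$$
n\log\tfrac54\le\sum_{k\text{ chosen}}\log\Big(1+\frac{\langle q_{\mu_k},\tilde A_k^{-1}q_{\mu_k}\rangle}{\bar\lambda}\Big)
=\log\det(I+G/\bar\lambda)\le C(n/\bar\lambda)^{2/s}.
$$

Thus $n\le C\bar\lambda^{-2/(s-2)}$. Since $2(2-\gamma)/(s-2)=\gamma$,

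$$
\#\{\text{novel updates with }\varepsilon<|E_k|\le2\varepsilon\}\le C_0\varepsilon^{-\gamma}.\tag{15}
$$

Next use $n_k^2\le2\nu^2+2B^2\eta_k^2$ in (14). The resulting terms are bounded as follows.

- By (8), $\lambda_k>k^{1-s/2}$, so $\eta_k^2/\lambda_k\le k^{-3}$. The terms $2B^2\eta_k^2/\lambda_k$ sum to at most $3B^2$.
- At a familiar update, $E_k^2/(\lambda_k+\sigma_k^2)\ge|E_k|^\gamma/2$, while $2\nu^2/\lambda_k\le|E_k|^\gamma/8$ by (8).
- If $\nu>0$, apply (15) with $\varepsilon=4\nu2^j$, $j\ge0$. The terms $2\nu^2/\lambda_k$ of all novel updates sum to at most $\sum_jC_04^{-j}/8\le C_0$. If $\nu=0$, they vanish.

Summing (14) gives, for every $k\ge1$,

$$
V_k+\frac38\sum_{j<k,\ j\text{ familiar}}|E_j|^\gamma\le4B^2+C_0=:B_1^2.
$$

This bounds $\|h_k\|_H$ and counts the familiar updates with $|E_j|>\varepsilon$. Summing (15) over the levels $\varepsilon,2\varepsilon,4\varepsilon,\dots$ counts the novel ones. This proves (12).

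**Step 3: the tracking error.** Call a period $k\ge1$ *regular* if neither saturation level is doubled at its end. At most $C$ periods are not regular. Put $L_1=2B+B_1$ and

$$
a_k=\max|E_k|+3\nu+L_1\eta_k,
$$

where the maximum is over the active channels, and is zero if there are none.

If $a_k>7\nu+\varepsilon$, then by (8) either an update with $|E_k|>\varepsilon/2$ occurs or $(1+L_1)k^{-s/4}>\varepsilon/2$. Therefore (12) gives

$$
\#\{k\ge1:\ a_k>7\nu+\varepsilon\}\le C\varepsilon^{-\gamma}.\tag{16}
$$

Let channel $i$ be active in a regular period, and let $t\in J$. By (4), (12) and (13),

$$
\begin{aligned}
|f_i(x)-F_k(p)|&\le|h_k(\mu_J)|+B_1\eta_k+(B+B_1)\|Z\|\\
&\le|E_k|+\nu+(B+B_1)(\eta_k+\|Z\|),\\
|f_i(x)|&\le S_k-1+\nu+B\eta_k .
\end{aligned}\tag{17}
$$

The last line gives $|f_i(x)-\operatorname{sat}_{S_k}f_i(x)|\le\nu+B\eta_k$. Since clipping is 1-Lipschitz,

$$
|\Delta_i|\le a_k+L_1\|Z\|.\tag{18}
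$$

In every mode, this channel also satisfies

$$
|\dot z_i(t)|\le Ca_k+\int_{t_k}^t|\Delta_i|.\tag{19}
$$

In Modes 0 and 1, this is immediate from (7). In Mode 2, let $U=|\dot z_i|+w_i^2/(2.2\kappa)$. Where $\dot z_i\ne0$, differentiation gives $\dot U\le|\Delta_i|$. Almost everywhere on $\{\dot z_i=0\}$, one has $\ddot z_i=0$, hence $w_i=-\Delta_i$, and again $\dot U\le|\Delta_i|$. By (10), (18) and $Z(t_k)=0$, the initial value satisfies $U(t_k)\le5Da_k/(2.2\kappa)$. This proves (19).

A quiet channel contributes nothing to $Z$. So (18) and (19) give $\|Z(t)\|\le Ca_k+C\int_{t_k}^t\|Z\|$. By Gronwall's inequality, on a regular period,

$$
\|Z\|\le Ca_k,\qquad|\Delta_i|\le Ca_k\quad\text{for each active channel }i.\tag{20}
$$

If periods $k-1$ and $k$ are both regular, then $\|X(t_k)\|\le Ca_{k-1}$, and (11) gives

$$
\max_{I_k}\|X\|\le C(a_{k-1}+a_k).
$$

Together with (12) and (16), this proves (b).

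**Step 4: Mode 1.** Let $\omega=0$ and $\nu=0$. Suppose channel $i$ is active in a regular period in which the bound $Ca_k$ in (20) is at most $\kappa$. Then $\frac d{dt}|\dot z_i|\le0$ almost everywhere. Since $Z(t_k)=0$, the channel is quiet, which is a contradiction. By (16), at most $C\kappa^{-\gamma}$ periods are active.

If $k\ge1$ and neither period $k-1$ nor period $k$ is active, then $X(t_k)=0$, and $\xi=z=e=0$ on $I_k$. This proves (c).

**Step 5: Mode 2.** Let $\omega=0$ and $\nu=0$. Then $a_k\to0$ by (16), and all late periods are regular.

If $\phi$ is $C^1$ on an interval of length $\tau$ and $0<\delta\le\tau/2$, the mean value theorem gives

$$
\sup|\dot\phi|\le\frac2\delta\sup|\phi|+\sup_{|t-t'|\le\delta}|\dot\phi(t)-\dot\phi(t')|.\tag{21}
$$

Applied to $\dot r_i$, this shows that $\ddot r$ is bounded. Hence $u$ is bounded.

The following regularity bounds hold on $I_k$, uniformly in $k\ge1$. The signals $x$, $p$, $\dot z$ and $w$ are Lipschitz. So is $\ddot\xi$, since $\xi$ is a cubic with bounded coefficients. By (4) and (12), $\Delta_1$ and $\Delta_2$ are Lipschitz, and $v$ is Hölder continuous with exponent $1/2$. It follows that $\dot p$ and $\dot x=\dot p+(\dot z,\Delta+v)$ are bounded and equicontinuous.

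Suppose that channel $i$ is active infinitely often. In its late active periods, (17) and (20) give $|F_k(p)|\le S_k-1+Ca_k<S_k$. The clipping then has no effect, and

$$
\dot\Delta_i=\nabla f_i(x)\cdot\dot x-\nabla F_k(p)\cdot\dot p .
$$

By (12) and the embedding $H\subset C^{1,1/2}$, these derivatives are equicontinuous. By (20), $\sup_{I_k}|\Delta_i|\to0$ along the active periods. So (21) gives $\sup_{I_k}|\dot\Delta_i|\to0$ along them.

Consequently, in every late active period, $(\zeta_1,\zeta_2)=(\dot z_i,w_i+\Delta_i)$ solves the inclusion of Lemma 2. By (10), it starts at $(0,0)$ or at $(0,\Delta_i(t_k))$. Lemma 2 then gives $k_0$ such that, for every $k\ge k_0$ in which the channel is active:

1. $\dot z_i$ vanishes on the second half of $I_k$;
2. $\zeta_2(t_k)\ne0$, since otherwise the channel would be quiet.

Property 1 also holds in quiet periods, so it holds for all $k\ge k_0$. The reset rule then gives $w_i(t_k)+\Delta_i(t_k)=0$ for all $k>k_0$. By property 2, the channel is active in none of these periods, which is a contradiction.

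Only finitely many periods are therefore active, and $e\equiv0$ eventually, as in Step 4. The input is continuous inside each period and eventually equals $\ddot r-f(x_r)$. This proves (d). $\blacksquare$

The total time with nonzero error can be prescribed by shortening the period finitely many times.

**Corollary 1.** Let Assumptions 1 and 2 hold with $\omega=0$, and let $T>0$. Use Mode 1 with $\nu=0$. Start with period length $\tau_0=T/4$, and halve the length after each active period. Then, for every initial state, only finitely many halvings occur, $x$ and $u-\ddot r$ are bounded, and $e=0$ outside finitely many intervals of total length at most $T$.

*Proof:* Put $\tau=\tau_0$. The lengths satisfy $\tau_k\le\tau_{k-1}\le2\tau_k$. Step 1, with $\tau_k$ in (5) and (11), gives $|e_i|\le2M\tau^2$, $|\dot e_i|\le4M\tau$ and $|\ddot\xi_i|\le20M$ after the first period. Thus $x$ stays in $\Omega$.

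Step 2 and (16) do not involve the lengths, and (20) holds for any length at most $\tau$. Step 4 therefore shows that finitely many periods are active. In particular, the lengths are bounded below.

The error can be nonzero only in the first period, in active periods, and in their immediate successors. These three groups have total lengths at most $\tau$, $2\tau$ and $\tau$. $\blacksquare$

**Remark 1.** The total length in Corollary 1 cannot be replaced by a deadline. Consider any causal controller whose input on each $[0,t]$ has a bound determined by the reference and the state history on $[0,t]$. This includes relays whose gains are adapted from the state and stay finite. Suppose all its solutions satisfy $e\equiv0$ on $[T,\infty)$ for every smooth bounded $d$.

Take $r=(\sin t,\sin\sqrt2t)$ and a solution for $d=0$. The compact set $y([0,T])$ has zero area, while $r((T,\infty))$ is dense in a square. So $r(t^*)\notin y([0,T])$ for some $t^*>T$. Let $d_1=A\chi(y)$, where $\chi$ is a smooth cutoff that vanishes on $y([0,T])$ and equals one near $r(t^*)$. The same state history then occurs for every $A$. But $u_1=\ddot r_1-f_1(x_r)$ is unbounded in $A$ near $t^*$, which is a contradiction.

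**Remark 2.** Unlike the law in [1], (6) uses $\ddot r$, and $u$ is bounded exactly when $\ddot r$ is. By (2), no bounded input can track exactly if $\ddot r$ is unbounded. If $\ddot r$ is bounded but left out of (6), Step 1 still applies with $D+\sup\|\ddot r\|$ in place of $D$. Part (a) thus gives a global version of the conclusion of [1] from $r$ and $\dot r$ alone.

The disturbance $\sin2t$ simulated in [1] is not a function of the state. It is covered by (a), and by (b) with $\nu\ge1$, but not by (c) or (d).

## IV. Comparison Results

This section compares Mode 0 with all controllers that react to the state at the same rate. A *$\tau$-updated controller* is a deterministic rule that selects an integrable input on each $I_k$ from the whole reference and the state history on $[0,t_k]$. Examples are Mode 0, sampled-data controllers of period $\tau$ with any hold device, and controllers with measurement delay at least $\tau$.

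Let $\mathcal P_1$ be the class of problems with $\omega=0$, $x(0)=x_r(0)$, smooth $d_i$ satisfying $\|d_i\|_H\le1$, and smooth $r$ satisfying $\|x_r\|\le1$. Let $\mathcal P_2$ be the subclass with $\|\ddot r\|\le R_2:=\max\{2,4/\tau\}$. For a given controller, put

$$
N_l^*(\varepsilon)=\sup_{\mathcal P_l}N(\varepsilon),\qquad\gamma_1=\frac4s,\qquad\gamma_2=\frac4{s+1}.
$$

The constants $D$ and $B$ can be chosen uniformly on $\mathcal P_1$. By Theorem 1, Mode 0 with $\nu=0$ keeps the state uniformly bounded on this class and satisfies $N_1^*(\varepsilon)\le C\varepsilon^{-4/s}$ for $\varepsilon\in(0,1]$.

**Theorem 2.** Let $l\in\{1,2\}$. Suppose a $\tau$-updated controller keeps $\|x(t)\|\le R_0$ for all $t$ and all problems in $\mathcal P_l$, for some $R_0$. Then

$$
\limsup_{\varepsilon\to0}\ \varepsilon^{\gamma_l}N_l^*(\varepsilon)>0 .
$$

*Proof:* The argument uses the hypercube of bumps familiar from nonparametric estimation [21]. It must also account for a controller that leaves the reference in order to explore. Constants here are independent of the small parameter $\rho>0$.

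**Step 1: the disturbances.** Take square grids of spacing $10\rho$ in $[0,\frac14]^2$ for positions and in $[\frac14,\frac12]\times[0,\frac14]$ for velocities. List all position–velocity pairs as $c^j=(y^j,b^j)$, $j=1,\dots,n$, with $\|b^j\|$ nondecreasing. The number $n$ is of order $\rho^{-4}$.

Let $\psi:\mathbb R^4\to[0,1]$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. For $\theta\in\{0,1\}^n$, set

$$
d_1^\theta(x)=c_0\rho^s\sum_j\theta_j\,\psi\big((x-c^j)/\rho\big),\qquad d_2^\theta=0 .
$$

The supports are disjoint, so $\|d_1^\theta\|_H^2\le Cc_0^2n\rho^4$. Fix $c_0>0$, independent of $\rho$, so that this is at most one. By (4), each resulting $f$ has Lipschitz constant at most $L_2=1+c_g$.

**Step 2: the reference.** The reference tests $c^1,\dots,c^n$ in order, using one period for each test. Between tests it moves from rest to rest along straight segments, with $\|\dot r\|\le1/8$ and $\|\ddot r\|\le R_2$, over as many periods as needed. It is constant after the last test.

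During test $j$, let $\dot r=\beta(t)b^j$, where $\beta$ is smooth, $|\beta|\le1$, and $\beta$ vanishes near the ends of the period.

- For $l=1$, take a smoothed square wave of zero mean that equals one for a total time of at least $\ell=\tau/3$. Start at $y^j$, and choose the frequency so high that $\|r-y^j\|\le\rho/4$ throughout.
- For $l=2$, let $t^*$ be the midpoint of the period and require $r(t^*)=y^j$. Take the trapezoid that equals one for $|t-t^*|\le\rho/2$ and falls to zero with slope $R_2$. Obtain $\beta$ by mollifying it with radius $\rho/4$. Put $\ell=\rho/2$.

For small $\rho$, these problems belong to $\mathcal P_l$. In both cases, test $j$ has two properties:

1. $\|x_r-c^j\|\le\rho/4$ for a total time of at least $\ell$;
2. $\|r-y^j\|\le5\rho$ whenever $\beta\ge1-8\rho$.

For $l=2$, the second property holds because $\beta\ge1-8\rho$ forces $|t-t^*|\le3\rho/4+8\rho/R_2\le5\rho$.

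Until test $j'$ begins, the reference stays more than $2\rho$ from $c^{j'}$. This is clear between tests. Suppose instead that $\|x_r-c^{j'}\|\le2\rho$ during a test $j<j'$. The first velocity coordinate forces $\beta>0$, and

$$
\beta\|b^j\|\ge\|b^{j'}\|-2\rho\ge\|b^j\|-2\rho .
$$

Hence $\beta\ge1-8\rho$ and $\|b^j-b^{j'}\|\le4\rho$. Property 2 gives $\|y^j-y^{j'}\|\le7\rho$. The grid spacing now forces $c^j=c^{j'}$, which is a contradiction.

**Step 3: early visits.** Call $j$ *visited* in the run $\theta$ if $\|x-c^j\|\le\rho$ at some time up to the start of test $j$. By Step 2, $\|X\|>\rho$ at that time.

In one period, $y$ travels a distance of at most $R_0\tau$. It therefore comes within $\rho$ of at most $1+R_0\tau/(8\rho)$ grid positions. Each position belongs to at most $C\rho^{-2}$ of the points $c^j$. So in every run,

$$
\#\{\text{visited indices}\}\le C\rho^{-3}N_l^*(\rho).\tag{22}
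$$

**Step 4: unvisited bumps.** Suppose $j$ is not visited in the run $\theta$, and flip $\theta_j$. By uniqueness of solutions and induction over periods, the two runs coincide until test $j$ begins. Thus $j$ is unvisited in both, and the controller applies the same input during that test.

Suppose both runs satisfy $\|X\|\le\varepsilon\le\rho/4$ throughout the test. By property 1, the run with $\theta_j=1$ spends a time of at least $\ell$ where bump $j$ has its full height. Subtracting the two elevation equations and integrating over the test gives

$$
2\varepsilon\ge c_0\rho^s\ell-2L_2\tau\varepsilon .
$$

This is false for

$$
\varepsilon_\rho=\frac{c_0\rho^s\ell}{3(1+L_2\tau)},
$$

which is below $\rho/4$ for small $\rho$. So at least one run of the pair has error above $\varepsilon_\rho$ in test $j$.

Averaging over $\theta$ and using (22) gives

$$
n\le2N_l^*(\varepsilon_\rho)+C\rho^{-3}N_l^*(\rho).\tag{23}
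$$

In both cases, $\varepsilon_\rho^{-\gamma_l}$ is of order $\rho^{-4}$, and $\gamma_l\le1$. If $N_l^*(\varepsilon)=o(\varepsilon^{-\gamma_l})$, the right side of (23) would be $o(\rho^{-4})$. This contradicts the size of $n$. $\blacksquare$

The order $\varepsilon^{-4/s}$ attained by Mode 0 is therefore optimal on $\mathcal P_1$, with no logarithmic gap. Like Assumption 2 of [1], this class places no bound on the reference acceleration. On $\mathcal P_2$, the optimal exponent lies between $4/(s+1)$ and $4/s$, and its value is not determined here.

## V. Conclusion

For the helicopter model of [1], with smooth bounded state-dependent disturbances, a gradient-trained RBFNN and a relay of arbitrarily small fixed amplitude give global exact tracking in finite time. No disturbance bound is needed, and training ends after finitely many updates. When the reference acceleration is uniformly continuous, a small super-twisting term achieves the same with finitely many input jumps. Without feedback between updates, the number of inaccurate periods has the optimal worst-case order on $\mathcal P_1$.

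The results are theoretical, and no simulation is reported. They assume exact state measurement, unconstrained inputs and, in Modes 1 and 2, ideal sliding. Measurement noise and actuator limits remain to be treated.
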